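# Characterizing the Regret Curves of Higher-Order Outcome Weighted Hamming Losses up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Summary.** A rule for combining $K\ge3$ treatments can be learned by minimizing an outcome weighted loss. Liang, Ye and Fu proposed a family of such losses, whose order $\tau$ runs from Hamming loss ($\tau=1$) to 0-1 loss ($\tau=K$), and suggested that higher orders tolerate more interaction. We study the population regret as a function of $\tau$ when mean outcomes lie in $[0,1]$ and interactions are at most $r$-way. For $r=2$, the regret never increases with $\tau$. For $r\ge3$, every set of orders containing $K$ occurs as the set of Fisher consistent orders, and the regret at all other orders up to $8K/9$ can be kept above a small absolute constant. More generally, when covariates are allowed, one explicit functional determines which regret curves occur, up to a factor independent of $K$ and $r$. We also identify all losses that are consistent whenever Hamming loss is.

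## 1 Introduction

Individualized treatment rules use a patient's covariates to choose a therapy. Outcome weighted learning [1] estimates such rules by weighted classification. In chronic diseases such as type 2 diabetes, several drugs are often prescribed together, so that $K$ drugs give $2^K$ possible therapies.

Liang, Ye and Fu [2] handled this problem with an outcome weighted Hamming loss, and proved its Fisher consistency when interactions are small relative to every single-treatment effect. For larger interactions, they proposed the $\tau$th order Hamming loss, which scores groups of $\tau$ treatments jointly. They suggested, without proof, that the requirements for consistency weaken as $\tau$ grows, so that $\tau$ could be tuned to the amount of interaction.

We determine how far this extension improves on Hamming loss. All results concern population risks, with mean outcomes in $[0,1]$ and at most $r$-way interactions. The suggestion is correct for $r=2$. It fails for $r=3$: a single patient type can receive the optimal therapy at exactly the orders in any prescribed set that contains $K$. For example, the recommendation can alternate between optimal and suboptimal as $\tau$ increases.

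Our main result describes all possible regret curves. We define a functional $\Gamma_r$ and show that every regret curve has $\Gamma_r\le89$. Conversely, for $r\ge3$, every nonnegative curve that vanishes at $\tau=K$ and has $\Gamma_r$ below an absolute constant is produced exactly by some population.

Section 2 reviews earlier work, and Section 3 defines $\Gamma_r$. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their consequences. Proofs are in the Appendix.

## 2 Review

Let $X$ be the covariates, $A\in\{-1,1\}^K$ the assigned combination, and $R$ the outcome. Assume that $K\ge3$ and that $\pi_a=\Pr(A=a\mid X)>0$ for all $a$. The loss of order $\tau$ and its outcome weighted risk are

$$
\ell_\tau(D,a)=1-\binom K\tau^{-1}\sum_{|S|=\tau}\prod_{k\in S}I\{a_k=D_k\},\qquad
\mathcal R_\tau(D)=E\left[\frac{R}{\pi_A}\ell_\tau(D(X),A)\right].
$$

Without the outcome weights, this is also the binomial loss studied by Hüllermeier et al. [3] in multi-label classification.

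The two ends of the family have been compared before. Dembczyński et al. [4] computed the worst-case regret from minimizing one when the other is the target, and Wu and Zhu [5] gave generalization bounds relating them. Other work constructs consistent surrogates for a fixed target loss. Xu et al. [6] did so for the weighted 0-1 loss in combination therapy, and Mao, Mohri and Zhong [7] did so for general multi-label losses.

To our knowledge, these works and the surrounding literature leave three questions open:

1. At which orders can Fisher consistency hold for a given population?
2. How can the regret vary with the order?
3. Which losses keep every case in which Hamming loss is consistent?

The second question is in the spirit of the description of all GMRES convergence curves by Greenbaum, Pták and Strakoš [8]. Our upper bound starts from a classical device, used by Nisan and Szegedy [9]: average a Boolean polynomial to obtain a univariate one, and then apply Markov's inequality.

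## 3 Method

### 3.1 The risk as a smoothed value

Expand the mean outcome as

$$
\mu(a,x)=E[R\mid A=a,X=x]=\sum_{S\subseteq\{1,\dots,K\}}\hat\mu(S,x)\prod_{k\in S}a_k .
$$

An *$r$-way model* is a distribution with $0\le\mu\le1$ and $\hat\mu(S,x)=0$ whenever $|S|>r$. The value of a rule is $V(D)=E\mu(D(X),X)$.

Form $Z$ from $D(X)$ by keeping $\tau$ uniformly chosen coordinates and replacing the others by independent fair signs. Put $V_\tau(D)=E\mu(Z,X)$. Then $\mathcal R_\tau(D)=E\sum_a\mu(a,X)-2^{K-\tau}V_\tau(D)$, so minimizing $\mathcal R_\tau$ is the same as maximizing $V_\tau$. A monomial survives the averaging only if all its coordinates are kept. Hence

$$
V_\tau(D)=\sum_{|S|\le r}\frac{\binom{\tau}{|S|}}{\binom{K}{|S|}}\,E\Big[\hat\mu(S,X)\prod_{k\in S}D_k(X)\Big].\tag{1}
$$

This is a polynomial in $\tau$ of degree at most $r$. It lies in $[0,1]$ at $\tau=0,\dots,K$, and $V_K=V$.

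If $\mu(\cdot,x)$ is strictly monotone in $a_k$, then so is its smoothed version, in the same direction, for every $\tau\ge1$. The small-interaction condition of [2, Theorem 2] implies this monotonicity in every coordinate. Under that condition, all orders are therefore consistent.

### 3.2 Regret curves

Let $D^\tau$ minimize $\mathcal R_\tau$ over a class of rules. The *regret curve* is

$$
\Delta_\tau=V(D^K)-V(D^\tau),\qquad \tau=1,\dots,K .
$$

It is nonnegative, and $\Delta_K=0$. Unless stated otherwise, the class contains all rules. A loss is *Fisher consistent* at a model if every minimizer of its risk over all rules maximizes $V$.

For an order $\tau$ and an integer interval $I\subseteq\{1,\dots,K-1\}$, define

$$
s_\tau=\min\left\{1,\frac{r^2(K-\tau)}{K}\right\},\qquad s_I=s_{\min I}\,s_{\max I}.
$$

A *run* of a set of integers is a maximal interval in it. For $0\le y<\Delta_\tau$, let $I_\tau(y)$ be the run of $\{\sigma:\Delta_\sigma>y\}$ containing $\tau$. Set

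$$
\Gamma_r(\Delta)=\max_\tau\int_0^{\Delta_\tau}\frac{dy}{s_{I_\tau(y)}} .
$$

In words, we cut the curve into horizontal slices, charge each slice according to its two endpoints, and take the most expensive vertical stack.

## 4 Theoretical result

Throughout, $c>0$ is an absolute constant.

### 4.1 Which regret curves occur

**Theorem 1 (Necessary condition).** *Let $2\le r\le K$. In any $r$-way model, for any class of rules in which the minimizers exist and any choice of those minimizers, $\Gamma_r(\Delta)\le89$. If $r=2$, then also $\Delta_1\ge\Delta_2\ge\dots\ge\Delta_K$.*

The class need not contain the optimal rule, so the theorem covers misspecified linear rules and neural networks. The next result shows that monotonicity ends at pairwise interactions.

**Theorem 2 (Every pattern of consistency occurs).** *Let $3\le r\le K$. There are numbers $\delta_I\ge c\,s_I$, depending only on $I$, $K$ and $r$, with the following property. For every $B\subseteq\{1,\dots,K-1\}$, some $r$-way model without covariates has a unique minimizer at each order and satisfies*

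$$
\Delta_\tau=\begin{cases}\delta_I,&\tau\text{ belongs to the run }I\text{ of }B,\\0,&\tau\notin B.\end{cases}
$$

*The regret on $B$ can also be bounded order by order: $\delta_I\ge c\,s_\tau^2$ whenever $\tau=\max I$.*

If covariates are allowed, the whole curve can be prescribed.

**Theorem 3 (Sufficient condition).** *Let $2\le r\le K$, and let $\Delta$ be a nonnegative sequence with $\Delta_K=0$ and $\Gamma_r(\Delta)\le c$. If $r=2$, assume also that $\Delta$ is nonincreasing. Then some $r$-way model with one covariate has almost surely unique minimizers and regret curve exactly $\Delta$.*

Both regret and $\Gamma_r$ scale linearly with the outcome. Thus, for $r\ge3$, the smallest range of mean outcomes that can produce a given curve lies between $\Gamma_r(\Delta)/89$ and $\Gamma_r(\Delta)/c$.

**Corollary 1 (Sharp rates).** *Up to absolute constant factors, the following hold over $r$-way models.*

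1. *For $r\ge2$, the largest possible regret at order $\tau$ is $s_\tau$.*
2. *For $r\ge3$ and $\sigma<\tau$, the largest possible increase $\Delta_\tau-\Delta_\sigma$ is $s_\sigma s_\tau$.*
3. *For $r\ge3$, every sequence with $0\le\Delta_\tau\le c\,s_\tau^2/2$ is a regret curve.*

For $r\ge3$, we have $s_\tau=1$ whenever $\tau\le8K/9$. On these orders the regret can therefore be an arbitrary function with values in $[0,c/2]$, however large $K$ is.

### 4.2 Losses that extend Hamming loss

Consider any real-valued loss $\ell(D,a)$, with risk $E[R\,\ell(D(X),A)/\pi_A]$. We say that $\ell$ *extends Hamming loss on $r$-way models* if it is Fisher consistent at every $r$-way model without covariates at which $\ell_1$ is.

**Theorem 4 (All extensions of Hamming loss).** *Let $2\le r\le K$. A loss extends Hamming loss on $r$-way models if and only if*

$$
\ell(D,a)=\alpha I\{a\ne D\}+\sum_{k=1}^K\beta_kI\{a_k\ne D_k\}+b(a)+\varepsilon(D,a),
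$$

*where $\alpha,\beta_k\ge0$ and $\alpha+\beta_k>0$ for every $k$, the function $b$ is arbitrary, and each $\varepsilon(D,\cdot)$ contains only monomials of degree greater than $r$.*

The last two terms do not affect the minimizers in an $r$-way model. So the only way to extend Hamming loss is to reweight the treatments and add a multiple of 0-1 loss.

## 5 Numerical examples

Take $K=3$, no covariates, and

$$
100\,\mu(a)=50+3a_1+3a_2+a_3-3a_1a_3+40a_1a_2a_3 .
$$

Table 1 is computed from (1). Hamming loss selects the best therapy, with mean outcome $0.94$. The second-order loss selects one with mean outcome $0.18$, while uniformly random assignment gives $0.50$.

**Table 1.** Smoothed values, with each row's maximum in bold.

| $D$ | $+++$ | $++-$ | $+-+$ | $+--$ | $-++$ | $-+-$ | $--+$ | $---$ |
|---|---|---|---|---|---|---|---|---|
| $100V_1$ | **52.3** | 51.7 | 50.3 | 49.7 | 50.3 | 49.7 | 48.3 | 47.7 |
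| $100V_2$ | 53.7 | **54.3** | 49.7 | 50.3 | 51.7 | 48.3 | 47.7 | 44.3 |
| $100V_3$ | **94** | 18 | 8 | 92 | 14 | 86 | 88 | 0 |

For large $K$, apply the construction of Theorem 2 with $r=3$ and with $B$ the even orders below $K$. All odd orders are consistent. With $M=\lceil K/2\rceil$, formula (8) below gives the regret at $\tau\in B$ as

$$
\Delta_\tau=\frac{(M-1)\{(K-\tau)^2-1/2\}}{56M(K-1)(K-2)} .
$$

This tends to $(1-t)^2/56$ as $K\to\infty$ with $\tau/K\to t$.

## 6 Conclusions and discussions

With pairwise interactions, raising the order cannot lower the population value. Once three-way interactions are possible, the order no longer ranks the losses by their tolerance for interaction. A search over $\tau$ that uses bisection, or stops at the first deterioration, can miss the only consistent order below $K$. Moreover, a worst-case regret of at most a small $\epsilon$ requires $K-\tau=O(\epsilon K/r^2)$, so the loss must be close in order to 0-1 loss.

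Theorem 4 suggests the family $(1-t)\ell_1+t\ell_K$ instead. Its risk is affine in $t$, so the first argument in the proof of Theorem 1 shows that its regret is nonincreasing in $t$, for every model and every class in which minimizers exist. This has a statistical cost. Under uniform randomization, only a fraction $2^{-K}$ of patients receive the combination that a given rule recommends.

Our analysis has limitations. It does not address estimation error. The constants are not optimized, and the value of $c$ from the proof is very small. The models are worst cases and need not resemble clinical data. Finally, prescribing a curve exactly uses a covariate, whereas prescribing the set of consistent orders does not.

## Appendix: Proof of Theorems

### Proof of Theorem 1

Let $r=2$ and $\sigma<\tau$. By (1), $\{V_t(D^\tau)-V_t(D^\sigma)\}/t$ is affine in $t$. It is nonpositive at $\sigma$ and nonnegative at $\tau$, hence nonnegative at $K$. Thus $\Delta_\tau\le\Delta_\sigma$.

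We now bound $\Gamma_r$. If $r^2>K/2$, then $s_I\ge1/4$ for all $I$, and $\Gamma_r\le4$. Assume therefore that $r^2\le K/2$.

**Step 1: smoothness.** Markov's inequality [10] states that a polynomial of degree at most $r$ on an interval of length $b$ satisfies $\|p'\|_\infty\le2r^2\|p\|_\infty/b$. Let $m=\max_{0\le t\le K}|V_t(D)-1/2|$. Every $t$ is within $1/2$ of an integer, so $m\le1/2+r^2m/K$. Hence $m\le1$.

Index the orders by the grid points $u=r^2(K-\tau)/K$, whose spacing is $\eta=r^2/K\le1/2$. Write $\Delta(u)=\Delta_\tau$ and

$$
p_u(z)=V_{K-Kz/r^2}(D^\tau)-V(D^K),\qquad 0\le z\le r^2 .
$$

Then $p_u(0)=-\Delta(u)$, and optimality of $D^\tau$ gives

$$
p_u(u)\ge p_w(u)\quad\text{for all grid points }u,w.\tag{2}
$$

Repeated use of Markov's inequality gives $|p_u^{(j)}|\le2^j$ for $j\ge1$. All divided differences of orders one to three are thus bounded by 2. In particular, $\beta_u(z)=p_u[0,z]$ and $\gamma_u(z)=p_u[0,0,z]$ are bounded by 2 and are 2-Lipschitz. They satisfy

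$$
p_u(z)=-\Delta(u)+z\beta_u(z)=-\Delta(u)+z\beta_u(0)+z^2\gamma_u(z).
$$

Fix a grid point $u\le1$ with $\Delta(u)>0$. For $0\le y<\Delta(u)$, let $[t(y),e(y)]$ be the run of $\{\Delta>y\}$ on the grid that contains $u$. Since $\Delta(0)=0$, we have $t(y)>0$. We must bound $\int dy/\{t\min(e,1)\}$.

**Step 2: left endpoints.** We claim that every grid point $w$ with $\Delta(w)<\Delta(u)$ satisfies

$$
\int_{\Delta(w)}^{\Delta(u)}\frac{dy}{t(y)}\le\beta_u(0)-\beta_w(0)+4u.\tag{3}
$$

On this range of levels, $t(y)$ takes values $t_1<\dots<t_m\le u$ on successive intervals $[y_{i-1},y_i)$. Here $y_0=\Delta(w)$, $y_m=\Delta(u)$ and $\Delta(t_i)\ge y_i$. Set $t_0=w$ and $t_{m+1}=u$. By (2),

$$
\frac{\Delta(t_i)-\Delta(t_{i-1})}{t_i}\le\beta_{t_i}(t_i)-\beta_{t_{i-1}}(t_i),\qquad i=1,\dots,m+1 .
$$

Sum over $i$. On the left, $\Delta(t_i)$ has coefficient $1/t_i-1/t_{i+1}\ge0$ for $1\le i\le m$. Replacing it by $y_i$ shows that the sum is at least the integral in (3). On the right, the Lipschitz bound gives at most

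$$
\beta_u(u)-\beta_w(t_1)+2(u-t_1)\le\beta_u(0)-\beta_w(0)+4u .
$$

This proves (3).

Let $\bar u\in(1/2,1]$ be the largest grid point not exceeding 1. Taking $w=0$ in (3) gives $\int dy/t\le8$. The levels with $e(y)\ge\bar u$ therefore contribute at most 16.

**Step 3: right endpoints.** Let $Y$ be the set of remaining levels, and suppose it is nonempty. For $y\in Y$, put $v(y)=e(y)+\eta\le1$. Let $v_1<\dots<v_j$ be the values of $v$, and set $v_0=u$. These points are the successive record lows of $\Delta$ to the right of $u$, and $v(y)=v_k$ on $[\Delta(v_k),\Delta(v_{k-1}))$.

Write $\theta_k=\beta_u(0)-\beta_{v_k}(0)$. By (2),

$$
\frac{\theta_k-\theta_{k-1}}{v_k}-\frac{\Delta(v_{k-1})-\Delta(v_k)}{v_k^2}\le\gamma_{v_k}(v_k)-\gamma_{v_{k-1}}(v_k).
$$

The right sides sum to at most $4+2=6$. The first terms on the left sum to $\sum_k\theta_k(1/v_k-1/v_{k+1})$, where $1/v_{j+1}=0$. These coefficients are nonnegative and total $1/v_1\le1/u$. Applying (3) to each $\theta_k$ bounds this sum below by $\int_Y dy/(tv)-4$. Consequently,

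$$
\int_Y\frac1v\left(\frac1t-\frac1v\right)dy\le10.\tag{4}
$$

The integrand is nonnegative, so the levels with $v\ge2t$ contribute at most 20 to $\int_Y dy/(tv)$.

If there are levels with $v<2t$, let $w<2u$ be the largest value of $v$ among them. The polynomial $q=p_w-p_u$ satisfies $q(u)\le0\le q(w)$. Hence

$$
\frac{\Delta(u)-\Delta(w)}{uw}=\frac{q(0)}{uw}\le q[0,u,w]\le4 .
$$

These levels lie in $[\Delta(w),\Delta(u))$, which has length at most $8u^2$. On them $tv\ge u^2/2$, so they contribute at most 16.

**Step 4: conclusion.** On $Y$ we have $e\ge v/2$. The integral defining $\Gamma_r$ at $u$ is therefore at most $16+2(20+16)=88$.

Now take $u>1$. Runs that contain $\bar u$ are already counted in the integral at $\bar u$. All other runs through $u$ have $s_I=1$ and contribute at most $\Delta(u)\le1$. Thus $\Gamma_r\le89$. ∎

### Proof of Theorem 2

Put $N=K-1$ and $M=\lceil K/2\rceil$, and index the orders by $n=K-\tau\in\{0,\dots,N\}$. Sets and intervals of orders are reindexed in the same way.

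We represent the orders by the vertices of a convex polygon. Each run of $B$ is cut off by a chord, and the model contains one therapy that wins exactly where that chord lies above the polygon.

**Step 1: a steep polynomial.** Let

$$
d=\max\{1,\min(\lfloor(r-1)/2\rfloor,\lfloor\sqrt K/4\rfloor)\}.
$$

Then $2d+1\le r$ and $d\ge\min(r,\sqrt K)/8$. We construct a strictly increasing concave polynomial $\psi$ on $[0,1]$, of degree at most $d$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)\ge d^2/\pi^2$.

If $d=1$, take $\psi(z)=z$ and set $n_0=N-1$.

If $d\ge2$, let $m=\lfloor d/2\rfloor$, and let $t_1<\dots<t_m$ be the zeros of the Legendre polynomial of degree $m$ shifted to $[0,1]$. Put

$$
k(t)=\prod_{i=2}^m(t-t_i)^2,\qquad
\psi(z)=\frac{\int_0^1\min(z,t)\,k(t)\,dt}{\int_0^1t\,k(t)\,dt}.
$$

This polynomial has degree $2m$ and is strictly increasing and concave. Orthogonality gives $\int_0^1(t-t_1)k(t)\,dt=0$, so $\psi'(0)=1/t_1$. By Bruns' inequality [11, Theorem 6.21.2], the largest zero of the unshifted polynomial is $\cos\theta$ with $0<\theta<2\pi/(2m+1)$. Hence $t_1=\sin^2(\theta/2)\le\pi^2/d^2$, as required.

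In this case set $n_0=\lfloor K/(16d^2)\rfloor$. Then $1\le n_0\le N-1$ and $(n_0+1)/M\le1/(4d^2)$. Markov's inequality gives $|\psi''|\le2d^2\psi'(0)$.

In both cases, therefore,

$$
\psi'(0)/2\le\psi'(z)\le\psi'(0)\qquad\text{for }0\le z\le\min\{1,(n_0+1)/M\}.\tag{5}
$$

With $\Lambda=\psi'(0)/N$, we have $\Lambda\ge\min(r^2,K)/(64\pi^2K)$ and $\Lambda n_0\ge1/(32\pi^2)$. Thus

$$
\Lambda\min(n,n_0)\ge s_{K-n}/(64\pi^2),\qquad 1\le n\le N.\tag{6}
$$

**Step 2: the polygon.** Start with $N$ coordinates equal to 1, of which $M$ are marked. Replace $n$ uniformly chosen coordinates by fair signs, and let $J_n$ count the marked coordinates equal to $-1$. Define

$$
\xi_n=E\psi(J_n/M),\qquad h_n=E\psi(J_n/M)^2 .
$$

Let $J'_n$ be the analogous count with $N-1$ coordinates, $M-1$ of them marked. For $0\le j<M$, put

$$
w_j=\psi\Big(\frac{j+1}M\Big)-\psi\Big(\frac jM\Big),\qquad g_j=\psi\Big(\frac{j+1}M\Big)+\psi\Big(\frac jM\Big).
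$$

The $w_j$ are positive and nonincreasing. The $g_j$ are strictly increasing and lie in $(0,2)$. Conditioning on the last coordinate replaced gives

$$
\xi_{n+1}-\xi_n=\frac M{2N}Ew_{J'_n},\qquad h_{n+1}-h_n=\frac M{2N}E[w_{J'_n}g_{J'_n}].
$$

Since $J'_n$ is stochastically increasing in $n$, the sequence $\xi_n$ is strictly increasing and concave. The slopes $\phi_n=(h_{n+1}-h_n)/(\xi_{n+1}-\xi_n)$ lie in $(0,2)$.

The law of $J'_n$ is

$$
P_n(j)=\sum_l\frac{\binom{M-1}{l}\binom{N-M}{n-l}}{\binom{N-1}{n}}\;2^{-l}\binom lj .
$$

This is a product of two matrices. Up to positive row and column factors, their entries are $\binom{N-M}{n-l}$ and $1/(l-j)!$. Both are log-concave sequences, without internal zeros, in the difference of the indices. Both matrices therefore have nonnegative $2\times2$ minors, and by the Cauchy–Binet formula so does their product (see [12]). That is, for $1\le n\le N-1$ and $i<j$,

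$$
Q_{ij}=P_{n-1}(i)P_n(j)-P_{n-1}(j)P_n(i)\ge0 .
$$

Direct expansion gives

$$
\phi_n-\phi_{n-1}=\frac{\sum_{i<j}w_iw_j(g_j-g_i)Q_{ij}}{Ew_{J'_{n-1}}\,Ew_{J'_n}},
$$

$$
\sum_{i<j}(j-i)Q_{ij}=EJ'_n-EJ'_{n-1}=\frac{M-1}{2(N-1)}\ge\frac14 .
$$

So the slopes strictly increase.

If $n\le n_0$, then $J'_n\le n_0$. For the indices that occur, (5) gives $\psi'(0)/(2M)\le w_j\le\psi'(0)/M$ and $g_j-g_i\ge(j-i)\psi'(0)/M$. Hence

$$
\frac\Lambda4\le\xi_{n+1}-\xi_n\le\frac\Lambda2\quad(0\le n\le n_0),\qquad
\phi_n-\phi_{n-1}\ge\frac\Lambda{16}\quad(1\le n\le n_0).\tag{7}
$$

Append the vertex $(\xi_{N+1},h_{N+1})=(\xi_N+1,h_N+2)$, so that $\phi_N=2$. The resulting polygon starts at $(0,0)$ and has strictly increasing slopes.

**Step 3: chords.** For $I=[n_1,n_2]\subseteq[1,N]$, let $L_I$ be the affine function through the midpoints of the edges $(n_1-1,n_1)$ and $(n_2,n_2+1)$. Call their abscissas $z_-<z_+$. Strict convexity gives $L_I(\xi_n)>h_n$ for $n\in I$, and $L_I(\xi_n)<h_n$ otherwise. The slope of $L_I$ lies in $(0,2)$, and $\rho_I=-L_I(0)$ lies in $(0,2]$.

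The polygon is the graph of $\phi_0z+\sum_{n=1}^N(\phi_n-\phi_{n-1})(z-\xi_n)_+$. Taking the chord of each summand yields

$$
\rho_I=\sum_{n=1}^{n_2}(\phi_n-\phi_{n-1})\min\left\{\xi_n,\ \frac{z_-(z_+-\xi_n)}{z_+-z_-}\right\}.\tag{8}
$$

Let $n_i'=\min(n_i,n_0)$, and let $z'_\pm\le z_\pm$ be the abscissas for $[n_1',n_2']$. By (7), $z'_-\ge\Lambda n_1'/8$ and $z'_+\le\Lambda n_2'$. For $n\le n_2'$, the minimum in (8) is at least

$$
\min\left\{\xi_n,\ z'_-\Big(1-\frac{\xi_n}{z'_+}\Big)\right\}
\ge\frac{z'_-}{z'_+}\min\{\xi_n,z'_+-\xi_n\}
\ge\frac{\Lambda n_1'}{32n_2'}\min\{n,\ n_2'+\tfrac12-n\}.
$$

The last minimum sums to $n_2'(n_2'+1)/4$ over $1\le n\le n_2'$. So $\rho_I\ge\Lambda^2n_1'n_2'/2048$.

Set $\delta_I=\rho_I/14$. By (6), $\delta_I\ge c\,s_I$ with $c=\{14\cdot2048\,(64\pi^2)^2\}^{-1}$. Since $s_\tau$ is nonincreasing in $\tau$, this also gives the last assertion of the theorem.

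**Step 4: the model.** If $B$ is empty, take $\mu(a)=1/2+\sum_ka_k/(2K)$.

Otherwise, list the runs $I_1,\dots,I_q$ of $B$ in decreasing order of $n$, and write $L_k=L_{I_k}$. Runs are nonadjacent, so $q\le\lfloor K/2\rfloor=K-M$. The slopes of the $L_k$ strictly decrease, and we can write

$$
L_k(z)-L_{k-1}(z)=\omega_k(\zeta_k-z),\qquad \omega_k>0,\qquad\sum_{k=2}^q\omega_k\le2 .
$$

This difference is positive at $\xi_n$ for $n\in I_k$ and negative for $n\in I_{k-1}$. Thus $\zeta_k$ strictly separates these two sets of abscissas, and $\xi_N>\zeta_2>\dots>\zeta_q>0$.

Let $J(a)$ count the entries equal to $-1$ among the last $M$ treatments, and put $U=\psi(J(a)/M)$. Define

$$
f(a)=\frac{a_1}2\{U^2-L_1(U)\}+\sum_{k=2}^q\omega_k\left\{\frac{a_k}2(\zeta_k-U)-\frac{a_1a_k+a_1a_K+a_ka_K}4\right\},
$$

$$
\mu(a)=\frac1{14}\Big\{8+f(a)-2U+a_K+\frac1K\sum_{k>q}a_k\Big\}.
$$

Since $|f|\le3/2+2(1/2+3/4)=4$, we have $0\le\mu\le1$. The degree is at most $2d+1\le r$.

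Treating $U$ as a free variable in $[0,1]$, we have $|\partial f/\partial U|\le2$, and the coefficient of $a_K$ in $f$ has absolute value at most 1. Also, $U$ is nonincreasing in every $a_k$. It follows that $\mu$ is strictly increasing in each $a_k$ with $k>q$. Every maximizer of $V_\tau$ therefore has $D_k=1$ for $k>q$.

For such $D$, put $b_k=(1+D_k)/2$ and $\lambda=(\tau-1)/(K-1)=1-n/N$. Coordinate $k\le q$ is kept with probability $\tau/K$. Given that it is kept, $J(Z)$ has the law of $J_n$. Otherwise, $Z_k$ is an independent fair sign. A pair of coordinates is kept with probability $\lambda\tau/K$. Hence, up to a term free of $b$,

$$
14V_\tau(D)=\frac\tau K\Big[b_1\{h_n-L_1(\xi_n)\}+\sum_{k=2}^q\omega_kb_k(\zeta_k-\xi_n-\lambda b_1)\Big].\tag{9}
$$

We maximize the bracket in two cases.

- Suppose $b_1=1$. Concavity gives $\zeta_k-\xi_n<\xi_N-\xi_n\le\lambda\xi_N\le\lambda$. The unique best choice is $b_2=\dots=b_q=0$, with score $h_n-L_1(\xi_n)$.
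- Suppose $b_1=0$. The best score is $\sum_k\omega_k(\zeta_k-\xi_n)_+$. Since the $\zeta_k$ decrease, this equals $\max_kL_k(\xi_n)-L_1(\xi_n)$.

If $n\notin B$, all chords lie strictly below $h_n$, and the unique maximizer is $b=(1,0,\dots,0)$. This includes $n=0$, so that therapy is optimal.

If $n\in I_j$, the unique maximizer has $b_k=1$ exactly for $2\le k\le j$. Evaluating (9) at $n=0$ shows that its regret is $\{h_0-L_j(\xi_0)\}/14=\delta_{I_j}$. ∎

### Proof of Theorem 3

First let $r\ge3$. Let $\mathcal I$ be the family of all runs of the sets $\{\tau:\Delta_\tau>y\}$ with $y\ge0$. Any two members are either nested, or disjoint and nonadjacent. Let $m_I$ be the measure of the levels at which $I$ is a run. Then

$$
\Delta_\tau=\sum_{I\ni\tau}m_I,\qquad\Gamma_r(\Delta)=\max_\tau\sum_{I\ni\tau}\frac{m_I}{s_I}.
$$

The weights $p_I=m_I/\delta_I$ therefore satisfy $\sum_{I\ni\tau}p_I\le1$ for every $\tau$.

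Let $X$ be uniform on $[0,1)$. Assign to each $I\in\mathcal I$ the set

$$
E_I=\Big[\sum_{I'\supsetneq I}p_{I'},\ \sum_{I'\supseteq I}p_{I'}\Big)\subseteq[0,1).
$$

Distinct nested members receive disjoint sets. For each $x$, the intervals $I$ with $x\in E_I$ are thus exactly the runs of their union $B(x)$. Let $\mu(\cdot,x)$ be the model of Theorem 2 for $B(x)$. Risks are minimized pointwise in $x$, so the regret at order $\tau$ is $\sum_{I\ni\tau}p_I\delta_I=\Delta_\tau$.

If $r=2$ and $\Delta$ is nonincreasing, every member of $\mathcal I$ has the form $I=[1,\tau]$. For this interval use

$$
\mu(a)=\frac1{10}\Big\{5+2a_K+a_1(a_K-\zeta)+\frac1K\sum_{k>1}a_k\Big\},\qquad\zeta=\frac{\tau-1/2}{K-1}.
$$

This is a 2-way model, strictly increasing in each $a_k$ with $k>1$. By (1), order $\sigma$ selects $D_1=\operatorname{sign}\{(\sigma-1)/(K-1)-\zeta\}$. The regret is $(1-\zeta)/5\ge s_I/40$ on $I$ and zero elsewhere. The same mixture completes the proof. ∎

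### Proof of Corollary 1

The cases with $\tau=K$ are trivial, so let $\tau<K$. Every run containing $\tau$ has $s_I\le s_\tau$, so Theorem 1 gives $\Delta_\tau\le89s_\tau$. At levels in $[\Delta_\sigma,\Delta_\tau)$, the run also excludes $\sigma$, so $s_I\le s_\sigma s_\tau$. Hence $\Delta_\tau-\Delta_\sigma\le89s_\sigma s_\tau$.

For the matching lower bounds, apply Theorem 3 to the curve equal to $c\,s_I$ on $I$ and zero elsewhere. Take $I=[1,\tau]$ for part 1 and $I=[\sigma+1,\tau]$ for part 2, and use $s_1=1$ and $s_{\sigma+1}\ge s_\sigma/2$.

For part 3, let $I=I_\tau(y)$. Then $s_{\min I}\ge s_\tau$, and $y<\Delta_{\max I}$ implies $s_{\max I}\ge\sqrt{2y/c}$. Therefore

$$
\int_0^{\Delta_\tau}\frac{dy}{s_I}\le\frac{\sqrt{2c\Delta_\tau}}{s_\tau}\le c,
$$

and Theorem 3 applies. ∎

### Proof of Theorem 4

**Sufficiency.** If Hamming loss is consistent, one of its minimizers minimizes all $K$ coordinate risks and the 0-1 risk simultaneously. Every minimizer of the risk of $\ell$ must then minimize each of these terms that has positive weight. If $\alpha>0$, it is optimal. If $\alpha=0$, every $\beta_k$ is positive, so it minimizes Hamming risk and is again optimal.

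**Necessity.** For $f$ of degree at most $r$, put $W_D(f)=-\sum_af(a)\ell(D,a)$, and let $\hat f_k$ be the coefficient of $a_k$. Say that $f$ *favors* $D$ if $D$ is its unique maximizer and $D_k\hat f_k>0$ for all $k$.

In that case, $1/2+\epsilon f$ is an $r$-way model for small $\epsilon>0$, and Hamming loss is consistent there. Thus $W_D(1/2+\epsilon f)\ge W_{D'}(1/2+\epsilon f)$ for every $D'$. Every $D$ is favored by some $f$, so letting $\epsilon\to0$ shows that $W_D(1)$ does not depend on $D$. It follows that $W_D(f)\ge W_{D'}(f)$ whenever $f$ favors $D$.

Let $D$ and $D'$ differ only in coordinate $k$, and put $f_0=\sum_{j\ne k}D_ja_j$. The functions $f_0\pm\epsilon D_ka_k$ favor $D$ and $D'$ respectively, so $W_D(f_0)=W_{D'}(f_0)$.

If $f(D)>f(D')$ and $D_k\hat f_k>0$, then $f_0+\epsilon f$ favors $D$ for small $\epsilon$. Hence $W_D(f)\ge W_{D'}(f)$. Adding a vanishing multiple of $D_ka_k$ extends this conclusion to weak inequalities. By Farkas' lemma, the edge $e=\{D,D'\}$ has coefficients $\alpha_e,\beta_e\ge0$ such that, for all $f$,

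$$
W_D(f)-W_{D'}(f)=\alpha_e\{f(D)-f(D')\}+\beta_e(D_k-D'_k)\hat f_k.\tag{10}
$$

Sum (10) around a square face with free coordinates $k$ and $l$. The left sides cancel. Let $j$ be a third coordinate.

- Taking $f=a_ja_k$ and $f=a_ja_l$ shows that opposite edges have equal $\alpha_e$.
- Taking $f=a_ka_l$ then shows that all four edges have equal $\alpha_e$.
- Taking $f=a_k$ and $f=a_l$ shows that opposite edges have equal $\beta_e$.

Passing from face to face, $\alpha_e=\alpha$ is constant, and $\beta_e=\beta'_k$ depends only on the direction $k$ of the edge. So $W_D(f)-\alpha f(D)-\sum_k\beta'_kD_k\hat f_k$ does not depend on $D$.

Up to terms free of $D$, we have

$$
\sum_af(a)I\{a\ne D\}=-f(D),\qquad\sum_af(a)I\{a_k\ne D_k\}=-2^{K-1}D_k\hat f_k .
$$

Set $\beta_k=2^{1-K}\beta'_k$, and subtract the first two terms in the theorem from $\ell$. The part of the remainder of degree at most $r$ in $a$ is then independent of $D$, which is the stated form.

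Finally, if $\alpha+\beta_k=0$, the risk ignores $D_k$. Then $\ell$ is inconsistent at the model $1/2+\sum_ja_j/(2K)$, where Hamming loss is consistent. ∎
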